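# Station Assignment with Strict Laxities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Station Assignment, clients join and leave a system of stations. Each client must transmit at least once in every window of a given length, its laxity, and clients that transmit to a station simultaneously share its bandwidth. Known algorithms stay close to the current optimal number of stations by reallocating clients, and they excuse a reallocated client from its laxity. We determine the cost of excusing nobody when departures are unannounced.

Suppose first that reallocation is unrestricted. If the optimum never exceeds $M$ stations, the best deterministic ratio against the current optimum is $(1+o(1))\ln M$, for arbitrary laxities and bandwidths. For $N$ clients and an oblivious adversary, the best expected ratio of a randomized algorithm is $(1+o(1))\ln\ln N$. For nondecreasing $\gamma\ge1$, a deterministic algorithm can keep to $k\gamma(k)+O(1)$ stations whenever the optimum is $k$ if and only if $\sum_k 1/(k\gamma(k))$ converges. Up to a factor $1+O(\varepsilon)$ in the leading terms, the upper bounds hold with reallocation ratio $O(1/\varepsilon)$, provided that the bandwidths are within a constant factor of each other or that costs are weighted by bandwidth.

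## 1 Introduction

Consider mobile devices, such as health monitors, that must report regularly to fixed access points. Halper, Mosteiro, Rossikova and Wong [11] model this setting as *Station Assignment with Reallocation* (SA). Each *client* has a bandwidth requirement and a *laxity*, which limits the time between its transmissions. Clients leave without notice. The remaining ones may then be *reallocated*, at a cost, so that some *stations* can be switched off.

That model contains an exemption. A client moved to a new schedule may wait longer than its laxity, and the delay is counted as part of the reallocation cost. Halper et al. remark that without this exemption station usage cannot always be optimal, but they do not quantify the loss. The exemption matters because a client can be moved again while it is still waiting. Every schedule in a sequence can be valid even though the client stays silent through all of them.

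We ask how many stations are needed if laxities are *strict*, that is, enforced across reallocations too. One might expect a constant factor to suffice, obtained by letting every client transmit twice as often. We show that no constant suffices, and we find the optimal factor, including its leading constant.

**Previous work.** Windows Scheduling (WS) is the case of SA in which every transmission takes the whole capacity of a station. Let $H$ be the sum of the reciprocal laxities. Without departures, $H+O(\ln H)$ stations suffice offline [1] and $H+O(\sqrt H)$ online [2]. Recent advances on the one-station case, pinwheel scheduling, also concern a fixed set of clients [13, 14].

Chan and Wong [4] allow departures and protect a rescheduled client by giving it one more transmission in its old schedule. Their constant ratio is against the *peak* load, so they are not charged for stations that stay active after the load drops.

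Farach-Colton, Leal, Mosteiro and Thraves [7] introduced the comparison against the *current* load, with the protocols Preemptive Reallocation and Classified Reallocation. Their analysis covers the periodic schedules in force between reallocations, but not the transitions. For SA, Classified Preemptive Reallocation (CPR) [11] uses at most $4(\mathrm{OPT}+\Gamma+1)$ stations, where $\Gamma$ is the number of client classes. With its finest classification it has constant reallocation ratio. Our lower bound implies that each of these three protocols can exceed a laxity by an unbounded factor. We know of no earlier bounds against the current load for strict laxities.

**Strict SA and other scheduling problems.** In fair multiprocessor scheduling, deadlines are protected by restricting when tasks may join and leave [17]. Here departures cannot be postponed.

The closest techniques come from cup games. In the cup-flushing game on $n$ cups, the backlog can be kept at $O(\log n)$ deterministically [6] and at $O(\log\log n)$ with high probability [5]. Versions with many processors, and with a varying number of processors, are studied in [3] and [15]. A WS client resembles a cup that fills at the reciprocal of its laxity, and our lower bounds adapt the standard adversaries for these games.

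Those upper bounds, however, grow with the number of cups, whereas one station can hold arbitrarily many clients. They also let any processor serve any cup, which here would mean continual reallocation. Our deterministic bounds depend on the number of stations, allow for bandwidths, and limit reallocation.

Our algorithm uses several known devices:

- lazy rebuilding with ghost items, as in dynamic bin packing [10];
- linear grouping [8];
- rate-monotonic priorities [16];
- the Reduce-Fastest rule from bamboo trimming [9];
- random offsets [3].

## 2 Our Results

Let $M$ be the peak of the optimal number of stations, $N$ the total number of clients, and $\Delta$ the ratio of the largest to the smallest bandwidth. We use the $(\alpha,\beta)$-performance of [11], in which $\alpha$ is the station ratio, $\beta$ is the reallocation ratio, and $\rho$ scales the reallocation cost.

- Every deterministic strict algorithm has $\alpha\ge\ln M$, even for WS with a single laxity and unrestricted reallocation (Lemma 1).
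- We give a strict algorithm with $\alpha=(1+O(\varepsilon))\ln M+O(\varepsilon^{-5})$ and $\beta=\rho\Delta/\varepsilon$ (Theorem 1). It need not know $M$, and its station ratio does not depend on the number of clients, laxities or bandwidths. If costs are weighted by bandwidth, then $\beta=\rho/\varepsilon$.
- If laxities may be exceeded by an integer factor $\sigma$ and reallocation is unrestricted, the optimal deterministic ratio is $\Theta(1+(\log M)/\sigma)$ (Corollary 1).
- We characterize the nondecreasing ratios that can be guaranteed deterministically, up to an additive constant, in terms of the current optimum $k$ alone (Theorem 2). For example, $k\log^{1.01}(k+1)+O(1)$ stations suffice, but $O(k\log(k+1))$ do not.
- Against an oblivious adversary and with unrestricted reallocation, the optimal randomized ratio is $(1+o(1))\ln\ln N$ (Lemma 2 and Theorem 3). Laxities are still met with certainty.
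- For arbitrary $\Delta$ and known $M$, a simpler strict algorithm has $\beta=2\rho$ and uses $O(1+\log M)\,\mathrm{OPT}+\Gamma$ stations (Theorem 4).

## 3 Definitions

**Model.** We follow [11], with station capacity normalized to $1$. Time is slotted. A client $c$ has a life interval $[a_c,d_c]$, an integer laxity $1\le w_c\le d_c-a_c+1$, and a bandwidth $b_c\in(0,1]$. An input consists of finitely many clients. Let $C(t)$ be the set of clients *active* in slot $t$, that is, those whose life interval contains $t$.

**Algorithms.** At the start of slot $t$ the algorithm learns $C(t)$, with laxities and bandwidths but without departure times. It assigns every active client to a station. At each station it then lets clients of total bandwidth at most $1$ transmit. A client that does not transmit is *silent*. Changing the station of a client is a *reallocation*. Rescheduling within a station is free.

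**Problem.** For an integer $\sigma\ge1$, an algorithm has *stretch* $\sigma$ if every client $c$ transmits in every $\sigma w_c$ consecutive slots of its life interval. It is *strict* if it has stretch $1$. A randomized strict algorithm must be strict for every outcome of its random choices.

**Performance Metric.** Let $S(t)$ be the number of stations with an active client. Let $\mathrm{OPT}(t)$ be the least number of stations that could serve the set $C(t)$ forever. Let $\mathcal R(t)=\rho\sum 1/w_c$, summed over the clients reallocated in slot $t$. Let $\mathcal D(t)=\sum 1/w_c$, summed over the clients that departed since the previous reallocation. An algorithm has $(\alpha,\beta)$-*performance* if, in every slot,
$$S(t)\le\alpha\,\mathrm{OPT}(t)\qquad\text{and}\qquad\mathcal R(t)\le\beta\,\mathcal D(t).$$
The *bandwidth-weighted* metric replaces $1/w_c$ by $b_c/w_c$ in both $\mathcal R$ and $\mathcal D$. For a randomized algorithm on a fixed input, the station ratio is $\mathbb E[\max_t S(t)/\mathrm{OPT}(t)]$. Slots with no active client are ignored.

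**Notation.** The *load* of a set $X$ of clients is $L(X)=\sum_{c\in X}b_c/w_c$. A *weighting* is a nondecreasing function $y:(0,1]\to[0,1]$ such that $\sum_i y(x_i)\le1$ whenever $\sum_i x_i\le1$. The identity is a weighting, and every weighting satisfies $y(x)\le1/\lfloor1/x\rfloor\le2x$. Define
$$\Lambda(t)=\sup_y\sum_{c\in C(t)}\frac{y(b_c)}{w_c}.$$
A station receives $y$-weight at most $1$ per slot. Averaging an optimal schedule over a long time therefore gives
$$L(C(t))\le\Lambda(t)\le\mathrm{OPT}(t).\tag{1}$$

Our proofs use one outside result.

**Fact (Karmarkar and Karp [12]).** *Items of sizes $x_1,\dots,x_n\in(0,1]$ can be packed into $z+O(\log^2(z+2))$ unit bins, where $z=\sup_y\sum_i y(x_i)$.*

The usual statement takes $z$ to be the value of the configuration linear program, which equals this supremum by duality. For $0<\varepsilon\le1$, the bound is at most $(1+\varepsilon)z+O(1/\varepsilon)$.

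## 4 Algorithms

We call the main algorithm *Strict Classified Reallocation* (SCR). It serves each heavily loaded class of clients oldest first, at a multiple of the required rate. As a result, few clients of any one class come near their deadlines. Lightly loaded classes are combined with their neighbors in laxity order, which avoids paying one station per class.

**Parameters.** Fix an integer $q\ge20$, and let $\varepsilon=1/q$ and $\delta=\varepsilon^2/6$. There are two *types* of client. A client is *wide* if $b_c>\varepsilon^2$ and *narrow* otherwise. Its *volume* is $v_c=1$ if it is wide, and $v_c=b_c/\varepsilon\le\varepsilon$ if it is narrow. In both cases $v_c\le q^2b_c$.

A client is *short* if $w_c<2q$ and *long* otherwise. For a long client, let $u_c$ be the largest integer power of $1+\varepsilon$ not exceeding $(1-4\varepsilon)w_c$. A *class* consists of the long clients with the same type and the same value $u_c$. The *density* of a set of long clients is $\sum v_c/u_c$.

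**Lanes.** A *lane* holds clients of one type and reserves a share of one station, called its *width*. The width of a wide lane is the largest bandwidth in it. The width of a narrow lane is $\varepsilon+\varepsilon^2$.

In each slot a lane *serves* an ordered list of its clients. This means that the shortest prefix of volume at least $1$ transmits, or the whole list if there is no such prefix. The transmitting set is a single wide client, or narrow clients of volume less than $1+\varepsilon$, so it fits in the width. We will repeatedly use the following property.

> **(P)** If a listed client does not transmit, then clients ahead of it of total volume at least $1$ do.

**The lobby.** An arriving client enters the *lobby*. Let $p_c$ be the largest power of $2$ not exceeding $\max\{1,\varepsilon w_c\}$. The *blocks* of $c$ are the intervals $(ip_c,(i+1)p_c]$ for integers $i$.

Lobby lanes of each type are filled by Next Fit, subject to $\sum v_c/p_c\le1$. Each has its own station. A lobby lane serves the list of its clients that have not yet transmitted in their current block, in nondecreasing order of $p_c$.

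**Rebuilds.** A departed client remains in its lane as a *ghost*. It is scheduled as though it were still active, and its transmissions are void. In each slot, after the arrivals and departures, SCR *rebuilds* if the load of the ghosts exceeds $\varepsilon L(C(t))$. No client is reallocated at any other time.

A rebuild deletes all ghosts and all lanes. Short clients are placed in a new lobby. All long clients become *members*, and they remain members until they are deleted as ghosts. Thus the set of members changes only at rebuilds.

The *age* of a member in slot $t$ is the number of consecutive slots immediately before $t$ in which it was a silent member. A member $c$ is *due* if its age is at least $u_c$.

**Shared lanes.** At a rebuild, a class is *large* if its members have density greater than $\delta$. For each type, list the classes that have members by increasing $u$. Cut this list into *runs* by Next Fit with density limit $\delta$, where each large class forms a run by itself. Any two consecutive runs have total density greater than $\delta$.

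The members of each run that is not a large class form one *shared lane*, on its own station. A shared lane serves the list of its due members, in nondecreasing order of $u_c$.

**Dedicated lanes.** A large class with value $u$ receives a *rate* $\lambda\ge1$, specified below. Its members are placed in *dedicated lanes* as follows.

- A narrow class is split by Next Fit into lanes of volume at most $\max\{1,u/\lambda\}$.
- A wide class is sorted by nonincreasing bandwidth and cut into *groups* of $g=\lceil qu/\lambda\rceil$ members, of which the last may be smaller. Each group is then dealt cyclically, oldest first, onto $q+1$ lanes. Empty lanes need no space.

A dedicated lane serves the list of all its members, oldest first. The wide dedicated lanes of all classes are packed together into stations using the Fact. The narrow dedicated lanes are then added by First Fit.

**Rates.** Let $h$ be the density of the members of the class. We use one of two rules.

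- *Peak rule:* $\lambda=1+\ln(P/\delta)$, where $P$ is the largest value of $h$ for this class so far, including the present one.
- *Current rule:* $\lambda=\varphi(h)$, for a fixed nondecreasing function $\varphi\ge1$ with $\int_\delta^\infty\frac{dx}{x\varphi(x)}\le1$.

**Randomized SCR.** This variant uses the peak rule and postpones membership. On arrival, each long client draws an independent uniform *phase* modulo $r_c=\lceil\varepsilon u_c\rceil$, which it keeps for life.

At a rebuild, let $n$ be the number of arrivals so far. If the active clients of a class have density at most $\log_2(n+1)$, they all become members. Otherwise the class gains no members, and its non-members are placed in *phase lanes*. The non-members of each phase are split by Next Fit into bundles of volume at most $1$. The $i$-th phase lane of the class holds the $i$-th bundle of every phase and has its own station. In slot $t$ it serves its bundle of phase $t\bmod r_c$.

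Members are handled as before. A long client thus passes through the lobby, the phase lanes and membership in that order, possibly skipping stages, and never goes back.

**Strict Preemptive Reallocation (SPR).** This simpler algorithm knows $M$ and sets $\lambda=4\ln M+16$. Its classes are those of the constant-factor classification in [11]. For powers of two $u$ and $j$, a class consists of the clients with $u\le w_c<2u$ and $1/(2j)<b_c\le1/j$. Let $m=\lceil u/\lambda\rceil$.

Every station of the class holds exactly $jm$ clients, except that the last may hold fewer. An arrival goes to the last station, or to a new one if the last is full. As in [7], a vacancy elsewhere is filled with a client from the last station. In each slot, each station lets the $j$ clients that have been silent longest transmit, or all its clients if it has fewer. Silence is counted from arrival.

## 5 Analysis

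We begin with the negative results. They use only WS inputs with a single laxity, and they put no limit on reallocation. As in cup games, the adversary discards whatever the algorithm has just served.

**Lemma 1.** *Let $M,w\ge1$ be integers, and fix a deterministic algorithm with stretch $\sigma$. There is a WS input with $Mw$ clients of laxity $w$, all arriving in slot $1$ and departing in $[w,(\sigma+1)w-1]$, on which the following hold.*

*(a) If $S(t)\le f(\mathrm{OPT}(t))$ for all $t$, where $f$ is positive and nondecreasing with $f(M)<w$, then*
$$\Big(1-\frac{f(M)}{w}\Big)\sum_{k=1}^M\frac1{f(k)}\le\sigma .$$

*(b) If $S(t)\le\alpha\,\mathrm{OPT}(t)$ for all $t$, then $1/\alpha\le\sigma/\ln(M+1)+1/w$.*

*Proof.* Each client departs at the end of the first slot $t\ge w$ in which it transmits. By the stretch bound, this happens within the $\sigma w$ slots starting at $w$. Let $n_t=|C(t)|$. Then $\mathrm{OPT}(t)=\lceil n_t/w\rceil$, $n_w=Mw$ and $n_{w+\sigma w}=0$. Also $n_t-n_{t+1}\le S(t)$.

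(a) Fix $k\le M$. In the first slot $t\ge w$ with $n_t\le kw$, we have $n_t\ge kw-f(M)$. From then on, $n_t$ falls by at most $f(k)$ per slot until it is at most $(k-1)w$. Hence at least $(w-f(M))/f(k)$ of the $\sigma w$ slots have $\mathrm{OPT}(t)=k$. Summing over $k$ gives the claim.

(b) We may assume $\alpha<w$. Since $S(t)\le\alpha(n_t/w+1)$, we have
$$n_{t+1}+w\ge(1-\alpha/w)(n_t+w).$$
Iterating $\sigma w$ times gives
$$\ln(M+1)\le-\sigma w\ln(1-\alpha/w)\le\frac{\sigma\alpha}{1-\alpha/w},$$
which rearranges to the claim. ∎

Let $w\to\infty$ in (a). If a deterministic algorithm with stretch $\sigma$ guarantees $S(t)\le f(\mathrm{OPT}(t))$ on all inputs of peak at most $M$, then
$$\sum_{k=1}^M\frac1{f(k)}\le\sigma.\tag{2}$$
Preemptive Reallocation, Classified Reallocation and CPR all use $O(\mathrm{OPT}(t))$ stations on these inputs when $w$ is a power of two. So each of them has stretch $\Omega(\log M)$.

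*Remark 1.* For WS with a single laxity $w$ and unrestricted reallocation, (2) is exact. Suppose that $f$ is nondecreasing and integer valued, with $\sum_{k\le M}1/f(k)\le1$. In each slot, let the $f(\mathrm{OPT}(t))$ longest-silent clients transmit. If $z$ clients have been active and silent since a given slot, then $\sum_{i\le z}1/f(\lceil i/w\rceil)\le w$. In each slot this sum vanishes or falls by at least $1$, so the algorithm is strict.

*Remark 2.* The loss comes from not knowing the departures. If they are known and reallocation is unrestricted, $2\,\mathrm{OPT}(t)$ stations suffice for strict WS. Cut each life interval into pieces of $\lceil w_c/2\rceil$ slots, and spread one transmission fractionally over each complete piece. Slot $t$ receives at most $2L(C(t))$. By integrality of flows, there is a schedule with one transmission in each complete piece and at most $\lceil2L(C(t))\rceil$ in slot $t$. Any $w_c$ consecutive slots of the life interval contain a complete piece.

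**Lemma 2.** *For every randomized strict algorithm and every large $N$, there is a WS input with at most $N$ clients on which the station ratio is at least $\ln\ln N-O(\ln\ln\ln N)$.*

*Proof.* Let $M=\lfloor\ln N/(\ln\ln N)^3\rfloor$ and $w=\lceil\ln^2M\rceil$. Consider a random input of $Mw^{Mw}$ consecutive rounds, each of $2w$ slots. In the first slot of a round, $Mw$ clients of laxity $w$ arrive. Each departs independently at a uniformly random one of the slots $w,\dots,2w-1$ of the round. The logarithm of the total number of clients is $O(Mw\ln w)=o(\ln N)$.

Condition on the random choices of the algorithm and on the earlier rounds. In the next round the algorithm is deterministic and strict. With probability $w^{-Mw}$, the departure times are exactly those of Lemma 1. In that case, by part (b), some slot has ratio at least
$$\big(1/\ln M+1/\ln^2M\big)^{-1}\ge\ln M-1.$$
This happens in some round with probability at least $1-e^{-M}$. By averaging, some fixed input has expected ratio at least $(1-e^{-M})(\ln M-1)$. ∎

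We turn to SCR. The next four lemmas hold for both rate rules and for every execution of the randomized variant. The first shows that few members of any class are due.

**Lemma 3.** *In every slot, the due members of each class have density at most $\delta$.*

*Proof.* Fix a class with value $u$ and a slot $t$, and let $s=t-\lceil u\rceil$. We may assume $s\ge1$. For $s\le i\le t$, let $Z_i$ be the set of members of the class in slot $i$ whose age is at least $i-s$, and let $z_i$ be its density. Then $Z_s$ contains all members of the class in slot $s$, the sets $Z_i$ decrease, and $Z_t$ is the set of due members. In slot $i$, the members of $Z_i$ are strictly older than the other members of the class.

Suppose that $z_t>\delta$. Then the class is large in each slot $i\in[s,t)$, with some rate $\lambda_i$. We claim that at least a fraction $\min\{1,\lambda_i/u\}$ of the volume of $Z_i$ transmits in slot $i$.

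Consider a narrow lane that holds volume $k$ of $Z_i$. It transmits at least $\min\{k,1\}$ of that volume. Since $k\le\max\{1,u/\lambda_i\}$, the claim follows.

In a wide group, the numbers of members of $Z_i$ on the $q+1$ lanes differ by at most one. This holds for $i=s$, because the group was dealt cyclically and ghosts are kept. It holds after each later rebuild, because $Z_i$ is dealt first. It is preserved between rebuilds, because in each slot every lane that meets $Z_i$ serves exactly one of its members.

So if the group contains $k$ members of $Z_i$, then $\min\{k,q+1\}$ of them transmit. If $u\le\lambda_i$, then $k\le g\le q$ and all of them transmit. Otherwise $k\le g\le(q+1)u/\lambda_i$. This proves the claim, and hence
$$z_{i+1}\le z_i\,e^{-\lambda_i/u}.$$

Under the peak rule, $\lambda_i\ge\ln(z_s/\delta)$ for all $i$. This gives $z_t\le\delta$, a contradiction. Under the current rule, $\lambda_i\ge\varphi(z_i)$, so
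$$\int_{z_{i+1}}^{z_i}\frac{dx}{x\varphi(x)}\ge\frac{\ln(z_i/z_{i+1})}{\varphi(z_i)}\ge\frac1u .$$
Summing over $i$, the integral from $z_t$ to $z_s$ is at least $1$. Since $z_t>\delta$, this contradicts the choice of $\varphi$. ∎

A due member may change lanes in every slot and meet new competitors each time, from arbitrarily many classes. The next lemma shows that it is nevertheless served soon. The proof depends on each shared lane holding consecutive classes.

**Lemma 4.** *If a member $c$ is due and silent in every slot of an interval $I$, then $|I|<\varepsilon u_c$.*

*Proof.* Write $u=u_c$. We count separately the slots that $c$ spends in each kind of lane.

*Dedicated lanes.* By (P), in each such slot a volume of at least $1$ is transmitted by members of the class of $c$ that are at least as old as $c$. Each of these members was already due in the first slot of $I$. After transmitting, it is younger than $c$ for the rest of $I$, so it is counted only once. By Lemma 3, there are at most $\delta u$ such slots.

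*Shared lanes.* Let $J\subseteq I$ be the set of these slots. Call a pair $(x,t)$ *blocking* if $t\in J$ and $x$ transmits in the lane of $c$ in slot $t$. Then $x$ is due in slot $t$, and $u_x\le u$. By (P),
$$|J|\le\sum_{(x,t)\text{ blocking}}v_x.\tag{3}$$
Because a shared lane holds consecutive classes, we also have the following.

> **(Q)** If $(x,t)$ is blocking, then the members $y$ in slot $t$ that have the type of $c$ and satisfy $u_x\le u_y\le u$ have total density at most $\delta$.

Define the *shadow* of a blocking pair $(x,t)$ to be the real interval $[t-u_x,\;t-u_x/2]$. Fix a real number $\theta$, and let $B_\theta$ be the set of blocking pairs whose shadow contains $\theta$. We show that
$$\sum_{(x,t)\in B_\theta}\frac{v_x}{u_x}\le(q+1)\delta.\tag{4}$$

Two blocking transmissions of the same client $x$ are more than $u_x$ slots apart. So the pairs in $B_\theta$ involve distinct clients. Now let $(x,t),(y,t')\in B_\theta$ with $t\le t'$. Then $t'-u_y\le\theta\le t\le t'$. Since $y$ is due in slot $t'$, it is a member in slot $t$. Moreover,
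$$u_y\ge t'-\theta\ge t-\theta\ge u_x/2.$$

Take $(x,t)$ to be an earliest pair in $B_\theta$. By (Q), the pairs with $u_y\ge u_x$ contribute at most $\delta$ to (4). The other pairs have $u_y\in[u_x/2,u_x)$. They lie in at most $q$ classes, because $(1+\varepsilon)^q\ge2$. Each of these classes contributes at most $\delta$, by (Q) applied to its own earliest pair in $B_\theta$. This proves (4).

All shadows lie in one interval of length $|I|+u$. When (4) is integrated over $\theta$, each blocking pair $(x,t)$ contributes $v_x/2$. With (3), this gives $|J|\le2(q+1)\delta(|I|+u)$.

Adding the two counts,
$$|I|\le\delta u+2(q+1)\delta(|I|+u)\le3q\delta(|I|+u)=\tfrac{\varepsilon}{2}(|I|+u).$$
Hence $|I|<\varepsilon u$. ∎

**Lemma 5.** *SCR is strict.*

*Proof.* We first show that a client $c$ transmits in every block that it spends entirely in one lobby lane. Suppose it does not. By (P), other clients $x$ of the lane with $p_x\le p_c$ transmit a volume of at least $p_c$ during the block. Each such $x$ transmits at most $p_c/p_x$ times in it, because blocks are nested. The lane only gains clients while it exists, so this volume is at most $p_c\sum_{x\ne c}v_x/p_x<p_c$, a contradiction.

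A short client has $p_c=1$, so it transmits in every slot. For a long client, an interval of silence splits into at most three parts.

- The part in the lobby is spent in one lane and contains no complete block. Its length is at most $2p_c-2\le2\varepsilon w_c-2$.
- The part in phase lanes has length at most $r_c-1\le\varepsilon w_c$, because phases are kept across rebuilds.
- The part as a member has length less than $\lceil u_c\rceil+\varepsilon u_c\le(1-3\varepsilon)w_c+1$, by Lemma 4.

The total is less than $w_c$. ∎

**Lemma 6.** *Fix a slot $t$ and write $\Lambda=\Lambda(t)$. Let $\lambda^*$ be the largest rate in use, or $1$ if there is none. The long clients that are active or ghosts have total density at most $2q^2\Lambda$. Apart from those for phase lanes, SCR uses at most*
$$(1+O(\varepsilon))\,\lambda^*\Lambda+O(q^5)(\Lambda+1)\tag{5}$$
*stations. The implied constants are absolute.*

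*Proof.* Let $X$ consist of the active clients and the ghosts. By the rebuild rule and (1), the ghosts have load at most $\varepsilon\Lambda$. Since $y(b)\le2b$, every weighting $y$ satisfies
$$\sum_{c\in X}\frac{y(b_c)}{w_c}\le(1+2\varepsilon)\Lambda.\tag{6}$$
For long clients, $w_c/u_c\le(1+\varepsilon)/(1-4\varepsilon)$ and $v_c\le q^2b_c$. Together with (6) for the identity and $q\ge20$, this gives the density bound.

Since $v_c/p_c\le2q^3b_c/w_c$, Next Fit opens $O(q^3\Lambda+1)$ lobby lanes. The number of runs is at most $4q^2\Lambda/\delta+2=O(q^4\Lambda+1)$. This bounds both the number of shared lanes and the number of large classes.

It remains to count the stations of the dedicated lanes. Fix a weighting $y$ and a large wide class with rate $\lambda$. The widths of the lanes of its first group have total $y$-weight at most $q+1$. Any later group follows a full group $G$, and its lanes are no wider than any bandwidth in $G$. Their total $y$-weight is therefore at most
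$$\frac{q+1}{g}\sum_{c\in G}y(b_c)\le(1+\varepsilon)\lambda\sum_{c\in G}\frac{y(b_c)}{u_c}.\tag{7}$$
Sum over groups and classes and apply (6). The total $y$-weight of the wide dedicated lanes then obeys a bound of the form (5). By the Fact, so does the number of stations that they occupy.

In a large narrow class, every lane but the last has volume at least $(1-\varepsilon)u/\lambda$. These lanes have total width at most
$$\frac{1+\varepsilon}{1-\varepsilon}\,\lambda\sum_c\frac{b_c}{u_c},$$
where the sum is over the members of the class. Combine this with (6) and (7) for the identity. The total width $W$ of all dedicated lanes then also obeys a bound of the form (5).

If First Fit opens no new station, we are done. Otherwise, all stations of dedicated lanes but one are filled beyond $1-2\varepsilon$. There are then at most $W/(1-2\varepsilon)+1$ of them. ∎

We can now prove the main theorem.

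**Theorem 1.** *Let $\varepsilon=1/q$ for an integer $q\ge20$. SCR with the peak rule is deterministic and strict. On every input with $\mathrm{OPT}(t)\le M$ for all $t$, it has $(\alpha,\beta)$-performance*
$$\alpha=(1+O(\varepsilon))\ln M+O(\varepsilon^{-5}),\qquad\beta=\rho\Delta/\varepsilon .$$
*In the bandwidth-weighted metric, $\beta=\rho/\varepsilon$.*

*Proof.* Strictness is Lemma 5. By Lemma 6 and (1), no class ever has density above $2q^2M$. Hence $\lambda^*\le1+\ln(12q^4M)$, and (5) gives $\alpha$.

Clients move only at rebuilds. Let $G$ be the set of ghosts that triggers a rebuild in slot $t$. They all departed after the previous rebuild, and hence after the previous reallocation. With $b_{\min}$ the smallest bandwidth,
$$\mathcal R(t)\le\frac{\rho L(C(t))}{b_{\min}}\le\frac{\rho L(G)}{\varepsilon\, b_{\min}}\le\frac{\rho\Delta}{\varepsilon}\,\mathcal D(t).$$
In the bandwidth-weighted metric, $\mathcal R(t)\le\rho L(C(t))\le\rho L(G)/\varepsilon\le\rho\mathcal D(t)/\varepsilon$. ∎

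**Corollary 1.** *Consider deterministic algorithms with unrestricted reallocation on inputs of peak at most $M\ge2$. The optimal strict station ratio lies between $\sum_{k\le M}1/k$ and $\ln M+O(\ln^{5/6}M)$. With stretch $\sigma$, the optimal ratio is $\Theta(1+(\log M)/\sigma)$.*

*Proof.* The lower bounds follow from (2) with $f(k)=\alpha k$, and from $\alpha\ge1$. For the first upper bound, take $q=20+\lceil\ln^{1/6}M\rceil$ in Theorem 1.

For the second, run SCR with $q=20$ on the laxities $\sigma w_c$. This is allowed, because the analysis of SCR never uses the length of a life interval. The change divides $\Lambda(t)$ by $\sigma$, and (5) gives the bound. ∎

The next theorem describes what can be guaranteed without reference to the peak.

**Theorem 2.** *Let $\gamma:\mathbb N\to[1,\infty)$ be nondecreasing. The following are equivalent.*

1. *There are a constant $K$ and a deterministic strict algorithm such that $S(t)\le\gamma(\mathrm{OPT}(t))\,\mathrm{OPT}(t)+K$ in every slot of every input.*
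2. *The series $\sum_{k\ge1}1/(k\gamma(k))$ converges.*

*When they hold, the algorithm can be chosen with $\beta=20\rho\Delta$, or with $\beta=20\rho$ in the bandwidth-weighted metric.*

*Proof.* Assume the first statement, with $K\ge0$. Apply (2) with $f(k)=(1+K)k\gamma(k)$. All partial sums of the series are then at most $1+K$.

Assume the second statement, and let $q=20$. By Lemma 6 and (1), there is an absolute constant $A\ge1$ such that $S(t)\le A\lambda^*\,\mathrm{OPT}(t)$ and the members of every class have density at most $A\cdot\mathrm{OPT}(t)$. Set
$$\varphi(x)=\max\{\lambda_0,\ \gamma(\lceil x/A\rceil)/A\}.$$
We have
$$\int_\delta^\infty\frac{dx}{x\,\gamma(\lceil x/A\rceil)}\le\ln\frac A\delta+\sum_{k\ge2}\frac1{(k-1)\gamma(k)}<\infty .$$
By dominated convergence, $\int_\delta^\infty dx/(x\varphi(x))\le1$ for a large enough constant $\lambda_0\ge1$.

Run SCR with the current rule for this $\varphi$. It is strict by Lemma 5. When $\mathrm{OPT}(t)=k$, we have $\lambda^*\le\varphi(Ak)$, and so $S(t)\le k\max\{A\lambda_0,\gamma(k)\}$. Convergence of the series forces $\gamma(k)\to\infty$. Hence this bound exceeds $k\gamma(k)$ for only finitely many $k$, and a constant $K$ covers those. The bounds on $\beta$ follow as in Theorem 1. ∎

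**Theorem 3.** *Randomized SCR is strict and satisfies the bounds on $\beta$ of Theorem 1, for every outcome of its random choices. On every fixed input with at most $N$ clients, where $N\ge3$,*
$$\mathbb E\Big[\max_t\frac{S(t)}{\mathrm{OPT}(t)}\Big]\le(1+O(\varepsilon))\ln\ln N+O(\varepsilon^{-5}).$$
*With unrestricted reallocation, the optimal randomized strict ratio is therefore $(1+o(1))\ln\ln N$.*

*Proof.* Strictness and $\beta$ follow as before. A class gains members only when its whole density is at most $\log_2(N+1)$. Hence $\lambda^*\le1+\ln(\log_2(N+1)/\delta)$. By Lemma 6, the stations other than those of phase lanes obey the stated bound in every slot.

The times of the rebuilds, and the clients active at them, depend only on the input. Fix a rebuild after $n$ arrivals. Fix a class with value $u$ whose active clients have density $h>\log_2(n+1)\ge1$, and an active client $c$ of that class. Let $V_c$ be the volume of the other active clients of the class that have the same phase as $c$.

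Given the phase of $c$, the quantity $V_c$ is a sum of independent variables in $[0,1]$. Its mean is at most $hu/\lceil\varepsilon u\rceil\le qh$. Since $2^v\le1+v$ on $[0,1]$, we get $\mathbb E[2^{V_c}]\le e^{qh}$. Thus
$$\Pr[V_c\ge3qh]\le(e/8)^{qh}\le(n+1)^{-20}.$$

Call the rebuild *bad* if this event occurs for some such class and client. If it is not bad, each phase of such a class has volume at most $3qh+1$, so the class has $O(qh)$ phase lanes. By the density bound of Lemma 6, there are then $O(q^3)\,\mathrm{OPT}(t)$ phase lanes in every slot $t$ until the next rebuild.

Each rebuild needs a new departure, so at most $n$ rebuilds occur with a given value of $n$. Each involves at most $n$ clients and creates at most $n$ phase lanes. Bad rebuilds therefore add at most $\sum_{n\ge1}n^3(n+1)^{-20}<1$ to the expected maximum ratio.

The last statement follows from Lemma 2, on letting $\varepsilon$ tend to $0$ slowly with $N$. ∎

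Finally, we remove the dependence of $\beta$ on $\Delta$ in the unweighted metric. The price is a larger constant and an additive term like that of CPR.

**Theorem 4.** *On inputs of peak at most a known value $M$, SPR is strict, has $\beta=2\rho$, and satisfies*
$$S(t)\le(16\ln M+64)\,\mathrm{OPT}(t)+\Gamma(t),$$
*where $\Gamma(t)$ is the number of its nonempty classes.*

*Proof.* Each departure causes at most one reallocation, of a client whose laxity is more than half that of the departed client. This gives $\beta=2\rho$.

Fix a class with parameters $u$ and $j$. Each of its clients has load more than $1/(4ju)$. If the class has $n$ clients and load $L$, it uses at most $n/(jm)+1\le4\lambda L+1$ stations. Summing over the classes and using (1) bounds $S(t)$.

It remains to prove strictness. If $m=1$, every client of the class transmits in every slot. Otherwise $u>\lambda$, so $m\le2u/\lambda$. Fix a slot $s$, and let $Z$ be the shrinking set of clients of the class that have been active and silent since $s$. Initially $|Z|\le4juM\le4\lambda M\cdot jm$.

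A station that holds $z\le jm$ clients of $Z$ serves $\min\{z,j\}\ge z/m$ of them. So in each slot $Z$ loses at least a fraction $1/m$ of its clients, and also at least $\min\{|Z|,j\}$ clients, however they are distributed among the stations. After $\lceil m\ln(4\lambda M)\rceil$ slots we have $|Z|\le jm$, and after $m$ more slots $Z$ is empty. The total number of slots is at most
$$m\big(\ln(4\lambda M)+2\big)\le\frac{2u}{\lambda}\Big(\frac\lambda4-2+\ln(4\lambda)\Big)\le u,$$
because $\ln(4\lambda)\le\lambda/4+2$ for $\lambda\ge16$. Every laxity in the class is at least $u$, so SPR is strict. ∎

## 6 Conclusions and Future Work

Constant station ratios against the current load depend on exempting reallocated clients from their laxities. Without the exemption, and with unrestricted reallocation, the optimal ratio is $(1+o(1))\ln M$ for deterministic algorithms and $(1+o(1))\ln\ln N$ for randomized algorithms against an oblivious adversary. The leading terms are already forced by WS with a single laxity. When bandwidths are comparable, or costs are weighted by bandwidth, a constant reallocation ratio suffices to come within any fixed factor above one of those terms.

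Several questions remain. We do not know whether the term $O(\ln^{5/6}M)$ in Corollary 1 can be reduced to $O(1)$, or whether the leading constant $1$ can be reached with $\beta$ independent of $\varepsilon$. For widely spread bandwidths and constant $\beta$ in the unweighted metric, Theorem 4 gives only the order of the multiplicative factor. It would also be useful to know how the ratio falls when clients give limited notice of departure, a setting that lies between Lemma 1 and Remark 2.

## References

1. A. Bar-Noy and R. E. Ladner. Windows scheduling problems for broadcast systems. *SIAM Journal on Computing*, 32(4):1091–1113, 2003.
2. A. Bar-Noy, R. E. Ladner, and T. Tamir. Windows scheduling as a restricted version of bin packing. *ACM Transactions on Algorithms*, 3(3):28, 2007.
3. M. A. Bender, M. Farach-Colton, and W. Kuszmaul. Achieving optimal backlog in multi-processor cup games. In *STOC*, 2019. arXiv:1904.02861.
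4. W.-T. Chan and P. W. H. Wong. On-line windows scheduling of temporary items. In *ISAAC*, pages 259–270, 2004.
5. P. F. Dietz and R. Raman. Persistence, amortization and randomization. In *SODA*, 1991.
6. P. F. Dietz and D. D. Sleator. Two algorithms for maintaining order in a list. In *STOC*, 1987.
7. M. Farach-Colton, K. Leal, M. A. Mosteiro, and C. Thraves. Dynamic windows scheduling with reallocation. In *SEA*, pages 99–110, 2014. arXiv:1404.1087.
8. W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.
9. L. Gąsieniec, R. Klasing, C. Levcopoulos, A. Lingas, J. Min, and T. Radzik. Bamboo garden trimming problem. In *SOFSEM*, 2017.
10. A. Gupta, G. Guruganesh, A. Kumar, and D. Wajc. Fully-dynamic bin packing with limited repacking. arXiv:1711.02078, 2017.
11. A. Halper, M. A. Mosteiro, Y. Rossikova, and P. W. H. Wong. Station assignment with reallocation. *Algorithmica*, 81(3):1096–1125, 2019. arXiv:1803.01276.
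12. N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *FOCS*, pages 312–320, 1982.
13. A. Kawamura. Proof of the density threshold conjecture for pinwheel scheduling. In *STOC*, 2024. arXiv:2606.27104.
14. R. Kleinberg and A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.
15. W. Kuszmaul and A. Westover. The variable-processor cup game. In *ITCS*, 2021. arXiv:2012.00127.
16. C. L. Liu and J. W. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. *Journal of the ACM*, 20(1):46–61, 1973.
17. A. Srinivasan and J. H. Anderson. Fair scheduling of dynamic task systems on multiprocessors. *Journal of Systems and Software*, 77(1):67–80, 2005.
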